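\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When the Second Moment Is Enough: Minimax Testing Against Arbitrary Alternatives and the Certification of Learned Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A representation learned from covariates alone can discard confounders, so its sufficiency for causal adjustment has to be checked on labeled records. We determine how many records this takes, and which diagnostic attains that number, for an arbitrary class of possible failures. The answer comes from a general theorem on minimax testing. For any null law and any set of alternatives with bounded likelihood ratios, the optimal sample size equals, up to a constant factor, the largest $t$ for which some prior on the alternatives satisfies $\E\exp(t\ip{\theta}{\theta'})\le2$. Here $\theta$ and $\theta'$ are the centered likelihood ratios of two independent draws from the prior. The second-moment method, which is the standard source of lower bounds in testing, is therefore always sharp in this setting. No convexity, symmetry, smoothness, or sparsity is assumed, and the same formula gives the detection threshold of every subset of a Gaussian shift model. We extend the result to the composite hypothesis that a representation is sufficient, when records can be resampled given their representation and the dependence on the representation is unrestricted. The optimal diagnostic always has one form: learn a single score, then compare its held-out values on real and resampled records. Finally, in every symmetric convex model, the cost of certification lies between the local entropy that governs learning and its square root.
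\end{abstract}

\noindent\textbf{Keywords:} causal inference; representation learning; sufficiency; conditional independence; minimax testing; second-moment method; signal detection; sample splitting

\section{Introduction}

Causal analyses of health records often replace a long list of covariates $W$ by a short learned summary $\phi(W)$. If the summary omits a variable that drives the exposure or the mediator as well as the outcome, the resulting bias persists at every sample size. Its size can be bounded in terms of the information that was lost \citep{melnychuk2024,aradillas2026}, but the analyst still has to find out whether anything was lost.

\citet{cao2026} proved that no criterion computed from the covariates alone can settle this. That paper proposed a diagnostic that asks whether the raw covariates improve held-out prediction, and it observed that passing the diagnostic does not establish sufficiency. Some restriction on the possible failures is unavoidable, because conditional independence cannot in general be tested against all alternatives \citep{shah2020}. The question is thus quantitative. Given a description of the ways in which a representation might fail, how many labeled records are needed to exclude them, and which diagnostic should be used?

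The obstacle is a gap in the theory of testing. For estimation, metric entropy gives the minimax rate across very general models \citep{birge1983,yang1999,neykov2023}. For testing, the general criterion of Le Cam and \citet{kraft1955} is a total variation distance between mixtures of $n$-sample laws, which can rarely be evaluated. One usually bounds it by the second moment of a mixture likelihood ratio \citep{ingster2003}, and then looks for a matching test by an argument specific to the problem. A large second moment does not by itself produce a test, and truncation is often used to improve the bound \citep{butucea2013}.

This approach has given sharp rates for smoothness classes and $\ell_p$ bodies \citep{ingster2003,baraud2002}, sparse regression \citep{ingster2010}, convex cones \citep{wei2019}, and particular combinatorial families \citep{addario2010}. Conditional independence has been treated in discrete and smooth models \citep{canonne2018,neykov2021}. Procedures that learn on one part of the sample and test on another are known to be rate optimal in several such classes \citep{gerber2023,lundborg2024}. To our knowledge, neither the second-moment bound nor sample splitting has been shown to be optimal for an arbitrary set of alternatives, even in Gaussian noise.

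This paper makes four contributions. First, we prove that the second-moment bound, optimized over priors, is sharp up to a constant factor for every simple null hypothesis and every set of alternatives with bounded likelihood ratios, and for every Gaussian detection problem (Section~\ref{sec:simple}). Second, we obtain the sample size needed to certify that a representation is sufficient, and the sample size needed to certify that its bias for a counterfactual or mediation estimand is small (Sections~\ref{sec:composite} and~\ref{sec:bias}). Third, we construct a held-out diagnostic that attains these bounds (Section~\ref{sec:workflow}). Finally, we evaluate the formula for symmetric classes of failures and compare certification with learning in all symmetric convex models (Section~\ref{sec:consequences}).

\section{Setup and estimands}

\subsection{Data and sufficiency}

The data are $n$ independent copies of $O=(W,X)$, with values in standard Borel spaces. The vector $X$ holds some or all of an exposure $A$, an intermediate confounder $Z$, a mediator $M$, and an outcome $Y$. The representation $\phi$ is a fixed measurable map, for example an encoder trained on an external sample. We call a law \emph{sufficient} if
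\[
X\indep W\mid\phi(W).
\]
For an estimand $\Psi$, let $\Psi_W$ and $\Psi_\phi$ be its identifying functionals with adjustment for $W$ and for $\phi(W)$. Under the usual identification assumptions, sufficiency with $X=A$ gives $\Psi_\phi=\Psi_W$ for counterfactual means. With $X=(A,Z,M)$ it gives the same for interventional direct and indirect effects \citep[Proposition~1]{cao2026}.

\subsection{Certificates}

Let $\cP_0$ be a set of laws under which the representation should pass, and $\cP_1$ a nonempty set of laws under which it should fail. Fix $\alpha,\beta\in(0,1/4]$.

\begin{definition}[Certificate]
A \emph{certificate} is a possibly randomized test that rejects with probability at most $\alpha$ under every law in $\cP_0$, and with probability at least $1-\beta$ under every law in $\cP_1$. We write $n^*$ for the smallest sample size at which a certificate exists, with $n^*=\infty$ if there is none.
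\end{definition}

The representation is certified when the test does not reject. Thus $\beta$ bounds the probability of certifying it under a law in $\cP_1$. Throughout, $C_\beta$ denotes a constant that depends only on $\beta$.

\subsection{The second-moment number}

Let $S$ be a nonempty subset of a real separable Hilbert space $\cH$. A \emph{prior} is a finitely supported probability measure $\pi$ on $S$, and $\theta,\theta'$ are independent draws from it.

\begin{definition}[Second-moment number]
\[
N_\alpha(S)=\sup\Big\{t\ge0:\ \E_\pi\exp\big(t\ip{\theta}{\theta'}\big)\le\frac1{2\alpha}\ \text{ for some prior }\pi\Big\}.
\]
\end{definition}

Expanding the exponential gives
\begin{equation}\label{eq:series}
\E_\pi\exp\big(t\ip{\theta}{\theta'}\big)=\sum_{k\ge0}\frac{t^k}{k!}\,\E_\pi\ip{\theta}{\theta'}^k,
\qquad
\E_\pi\ip{\theta}{\theta'}^k=\big\|\E_\pi\theta^{\otimes k}\big\|^2 .
\end{equation}
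The left side is therefore nondecreasing in $t$ and convex in $\pi$. Put $L=\log\{1/(2\alpha)\}$, so that $L\ge\log2$. A point mass shows that
\begin{equation}\label{eq:point}
N_\alpha(S)\ge L/\|\theta\|^2\qquad\text{for every }\theta\in S.
\end{equation}
The number is much larger than this when the alternatives can be spread out so that two random ones are seldom aligned.

\section{How many records does certification require?}

\subsection{A single null law}
\label{sec:simple}

The first result uses no causal structure.

\begin{theorem}[The second-moment method is sharp]\label{thm:simple}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item Let $\cP_0=\{Q\}$, and let $\cP_1$ be any nonempty set of laws with $dP/dQ\le B$. Put $S=\{dP/dQ-1:P\in\cP_1\}\subset L_2(Q)$. Then
\[
N_\alpha(S)\ \le\ n^*\ \le\ C_\beta\,B\,N_\alpha(S).
\]
\item Let $S$ be any nonempty subset of $\cH$. Suppose that one observes $\theta+n^{-1/2}G$, where $G$ is standard Gaussian white noise on $\cH$. Let $n^*$ be the infimum of the precisions $n$ at which $\theta=0$ can be tested against $\theta\in S$ with errors $\alpha$ and $\beta$. Then
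\[
N_\alpha(S)\ \le\ n^*\ \le\ C_\beta\,N_\alpha(S).
\]
\end{enumerate}
\end{theorem}

All proofs are collected in Appendix~\ref{app:proofs}. The lower bounds are Ingster's method, and the upper bounds are the new part. The constant does not depend on the null law, the alternatives, the dimension, or the level $\alpha$.

\begin{remark}[Only inner products matter]
Two problems whose alternatives have the same Gram matrix need the same sample size, up to a factor depending on $B$ and $\beta$. Gaussian detection results therefore transfer to binary and categorical data without any smoothness condition. Also, once the prior has been optimized, truncating or conditioning the second moment can improve the lower bound only by such a factor.
\end{remark}

\begin{remark}[The factor $B$ is necessary]
Take one alternative whose likelihood ratio equals $B$ on an event of small $Q$-probability $\eta$ and is constant elsewhere. Then $N_{1/4}\le\log2/\{(B-1)^2\eta\}$. The total variation distance from $Q$ is $(B-1)\eta$, so $n^*\ge1/\{2(B-1)\eta\}$.
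\end{remark}

\subsection{All sufficient laws}
\label{sec:composite}

Sufficiency is a composite hypothesis, because the law of $X$ given $\phi(W)$ is unknown. We remove this nuisance with covariate-only information, as in the conditional randomization test of \citet{candes2018}. A \emph{twin} of the record $O=(W,X)$ is $O'=(W',X)$, where $W'$ is drawn from the law of $W$ given $\phi(W)$, conditionally independently of $O$. Twins can be generated when the covariate law is known. When $\phi$ takes finitely many values, that law need not be known: $W'$ can be the next unused record with the same code in a covariate-only sample from the same population.

Write $P^\phi$ for the law of $O'$ when $O\sim P$. A law is sufficient exactly when $P=P^\phi$.

\begin{assumption}\label{ass:model}
There are a probability measure $\lambda$ and a number $B\ge1$ with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
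\item For every $P\in\cP_1$, the laws $P$ and $P^\phi$ have $\lambda$-densities bounded by $B$. Define the \emph{residual} $\theta_P=d(P-P^\phi)/d\lambda$ and the set $S=\{\theta_P:P\in\cP_1\}\subset L_2(\lambda)$.
\item There is a sufficient law $Q$ with $\lambda$-density $q\ge1/B$ such that $(q+\theta)\lambda\in\cP_1$ for every $\theta\in S$.
\end{enumerate}
\end{assumption}

Part (ii) says that the residuals can all occur on top of one common sufficient law. This is the case when the model describes what the representation may have lost and leaves the dependence on the representation unrestricted. For example, take $X=A$, fix the covariate law $P_W$, and let $\mathcal R$ be any class of functions with $|r|\le1/2$ and $\E\{r(W)\mid\phi(W)\}=0$. Let $\cP_1$ contain all laws with
\begin{equation}\label{eq:additive}
\Prob(A=1\mid W)=g\{\phi(W)\}+r(W),\qquad r\in\mathcal R,\quad g\text{ arbitrary}.
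\end{equation}
Assumption~\ref{ass:model} holds with $\lambda=Q=P_W\otimes\mathrm{Bernoulli}(1/2)$ and $B=2$. The residual is $\theta(w,a)=2(2a-1)r(w)$, so $\ip{\theta}{\theta'}=4\E\{r(W)r'(W)\}$.

\begin{theorem}[Certifying sufficiency]\label{thm:suff}
Let $\phi$ be any representation, let $\cP_0$ be the set of all sufficient laws, and suppose that every record comes with a twin. Under Assumption~\ref{ass:model},
\[
N_\alpha(S)/B\ \le\ n^*\ \le\ C_\beta\,B\,N_\alpha(S).
\]
The upper bound needs only part (i) and is attained by the diagnostic of Section~\ref{sec:workflow}. The lower bound holds even if the covariate law is known.
\end{theorem}

The dimension of $\phi(W)$ does not enter the constants, and no regression on $\phi(W)$ is estimated. The last statement of the theorem gives a quantitative form to the impossibility result of \citet{cao2026}: unlimited covariate data cannot reduce the number of labeled records below $N_\alpha(S)/B$.

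\subsection{Certifying the bias of a causal estimand}
\label{sec:bias}

An analyst may wish to exclude only those failures that move the estimand. The resulting set $\cP_1$ need not satisfy Assumption~\ref{ass:model}(ii). For a representation with finitely many codes, that assumption can be dropped.

\begin{corollary}[Certifying small bias]\label{cor:bias}
Suppose that $\phi$ takes $K$ values and that $X=(A,Z,M,Y)$ takes finitely many values. Consider the laws with a given covariate law and with $\Prob(X=x\mid W)\ge\kappa>0$ for all $x$. Let $\cP_0$ be the sufficient ones, and let $\cP$ be any subset of these laws. For any estimand and any $\varepsilon>0$, put
\[
\cP_1=\{P\in\cP:|\Psi_\phi(P)-\Psi_W(P)|\ge\varepsilon\},\qquad
\bar N=\sup_{Q\in\cP_0}N_{1/4}\big(\{dP/dQ-1:P\in\cP_1\}\big),
\]
where each set is regarded as a subset of $L_2(Q)$. If $\cP_1$ is nonempty, then $\bar N\le n^*\le CK\bar N$, where $C$ depends only on $\alpha$, $\beta$, and $\kappa$.
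\end{corollary}

This covers average effects, phenotype-specific effects, and interventional direct and indirect effects, under any joint restriction on the exposure, mediator, and outcome models.

\section{Diagnostic workflow}
\label{sec:workflow}

One construction proves the upper bounds in both theorems. In Theorem~\ref{thm:suff}, let $\cH=L_2(\lambda)$ and let $O_i'$ be the twin of $O_i$. In Theorem~\ref{thm:simple}(a), let $\lambda=Q$ and let $O_i'$ be an independent draw from $Q$. In either case, for $\ell\in\cH$ put $\xi_i(\ell)=\ell(O_i)-\ell(O_i')$. Under an alternative that corresponds to $\theta\in S$,
\begin{equation}\label{eq:xi}
\E\,\xi_i(\ell)=\ip{\ell}{\theta},\qquad \E\,\xi_i(\ell)^2\le v\|\ell\|^2,\qquad v=4B .
\end{equation}
Write $N=N_\alpha(S)$ and assume that it is finite. Let
\[
\gamma=\frac1{17N},\qquad \cD=\{k_0,2k_0,4k_0,\dots\},
\]
where $k_0$ is the smallest power of two that is at least $\max(2,L)$.

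\subsection{Separating tensors}

The first step uses no data. It turns the absence of a good prior into a family of polynomials that are large on $S$.

\begin{proposition}[Separation]\label{prop:sep}
There are tensors $f_k\in\cH^{\otimes k}$, $k\in\cD$, with $\|f_k\|\le1$, such that every $\theta\in S$ satisfies
\[
\ip{f_k}{\theta^{\otimes k}}\ge(\gamma k/4)^{k/2}\qquad\text{for some }k\in\cD .
\]
\end{proposition}

The moments in \eqref{eq:series} also underlie the low-degree method and its comparison with statistical queries \citep{kunisky2019,brennan2021}. Deriving a procedure by dualizing a lower bound follows the approach of \citet{polyanskiy2019} to linear functionals. The difficulty here is what to do with the polynomials. An unbiased estimate of $\ip{f_k}{\theta^{\otimes k}}$ has small variance under the null, but under an alternative its variance may far exceed its squared mean. Chebyshev's inequality then gives no power.

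\subsection{Learning a score}

We avoid that variance by filling the arguments of $f_k$ one at a time, each from a separate block of records. Each step is linear, and a linear statistic smoothed by Gaussian noise is unlikely to be much smaller in absolute value than its mean. This combines decoupling \citep{delapena1999} with an elementary form of polynomial anti-concentration \citep{carbery2001}. It loses a factor exponential in $k$, which a constant factor in the sample size absorbs.

A \emph{noisy copy at level $\sigma$} is the random linear functional
\[
U(\ell)=\frac1m\sum_{i=1}^m\xi_i(\ell)+\sigma G(\ell),\qquad m=\lceil v/\sigma^2\rceil,
\]
where $G$ is independent white noise, so that $G(\ell)\sim\mathcal N(0,\|\ell\|^2)$. Any $T\in\cH^{\otimes j}$ can be written as $\sum_rt_r\otimes e_r$, with $(e_r)$ an orthonormal basis of $\cH^{\otimes(j-1)}$ and $\cH^{\otimes0}=\mathbb R$. Define its contractions with $U$ and with a vector $u\in\cH$ by
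\[
T[U]=\sum_rU(t_r)\,e_r,\qquad T[u]=\sum_r\ip{t_r}{u}\,e_r .
\]

Fix $\delta\in(0,1)$, and put $c_0=\delta^{5/2}/(12\cdot6^4)$ and $\sigma_k^2=c_0\gamma k$. For each $k\in\cD$ with $k\le4v/\gamma$, form independent noisy copies $U_{k,1},\dots,U_{k,k}$ at level $\sigma_k$ from disjoint blocks of the training sample. The same sample is reused for different $k$. Set
\[
T_{k,0}=f_k,\qquad T_{k,j}=T_{k,j-1}[U_{k,j}],\quad j=1,\dots,k .
\]
Define a positive semidefinite operator $\Sigma$ on $\cH$ by
\begin{equation}\label{eq:Sigma}
\ip{u}{\Sigma u}=\sum_k\frac{k_0}{k^2}\sum_{j=0}^{k-1}\frac{\|T_{k,j}[u]\|^2}{\|T_{k,j}\|^2},
\end{equation}
with $0/0=0$. Each ratio is a quadratic form of trace at most one, so $\operatorname{tr}\Sigma\le\sum_{k\in\cD}k_0/k=2$. The learned score $\hat\ell$ is a centered Gaussian element of $\cH$ with covariance $\Sigma$.

\begin{proposition}[A weakly aligned score]\label{prop:learn}
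There are constants $c_\delta,C_\delta>0$, depending only on $\delta$, for which the following holds. The construction uses at most $C_\delta vN$ records. If \eqref{eq:xi} holds for some $\theta\in S$, then with probability at least $1-4\delta$ we have $\hat\ell\ne0$ and
\[
\ip{\hat\ell}{\theta}^2\ \ge\ c_\delta\,\frac{L}{N}\,\|\hat\ell\|^2 .
\]
\end{proposition}

\subsection{Held-out comparison}

On fresh records, compute $\Delta_i=\hat\ell(O_i)-\hat\ell(O_i')$. Reject if
\begin{equation}\label{eq:test}
\Big(\sum_i\Delta_i\Big)^2>2\log(2/\alpha)\sum_i\Delta_i^2 .
\end{equation}
This paired comparison is a two-sided version of the conditional predictive impact test of \citet{watson2021}, and it resembles the held-out loss diagnostic of \citet{cao2026}. Its level is at most $\alpha$ whatever score is used. Proposition~\ref{prop:learn} shows that, with a suitable score, no other test needs fewer records by more than a constant factor.

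\section{Consequences}
\label{sec:consequences}

\subsection{Symmetric classes of failures}

When the alternatives are interchangeable, no optimization over priors is needed.

\begin{corollary}[Symmetric classes]\label{cor:sym}
Suppose that $S$ is finite, that $0\notin S$, and that a group of permutations of $S$ acts transitively and preserves inner products. Then, for any fixed $\theta_0\in S$, the number $N_\alpha(S)$ is the solution $t$ of
\[
\frac1{|S|}\sum_{\theta\in S}\exp\big(t\ip{\theta_0}{\theta}\big)=\frac1{2\alpha}.
\]
\end{corollary}

With Theorem~\ref{thm:simple}(b), this gives the order of the detection threshold for every transitive family in the combinatorial testing problem of \citet{addario2010}.

For a clinical example, take $\alpha=\beta=1/4$ in model \eqref{eq:additive}. Suppose that the representation discards $d$ diagnosis codes $R_1,\dots,R_d$ of prevalence $p$, independent of each other and of $\phi(W)$. If one unknown code shifts the exposure probability by $\tau\le1/2$, so that $r=\tau(R_j-p)$, the residuals are orthogonal and
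\[
n^*\asymp\frac{\log(d+1)}{\tau^2p(1-p)} .
\]
More generally, let $\tilde R_j$ be the standardized codes, and let $\mathcal E$ be any nonempty family of nonempty subsets of $\{1,\dots,d\}$, describing a pattern of interactions. Suppose that $r=\tau\sum_{e\in s\mathcal E}\prod_{j\in e}\tilde R_j$ for an unknown permutation $s$ of the codes, with $|r|\le1/2$. Then $n^*\asymp t_{\mathcal E}/\tau^2$, where $t_{\mathcal E}$ solves $\E\exp(t|\mathcal E\cap s\mathcal E|)=2$ for a uniformly random $s$. The implied constants are the same for all patterns.

\subsection{Certification compared with learning}

Let $\mathcal C\subset\cH$ be convex with $\mathcal C=-\mathcal C$, and put $S_\varepsilon=\{\theta\in\mathcal C:\|\theta\|\ge\varepsilon\}$. The local entropy $H(\varepsilon)$ is the logarithm of the largest number of points of $\mathcal C$ with norms at most $\varepsilon$ and pairwise distances greater than $\varepsilon/2$. In the Gaussian model, $H(\varepsilon)/\varepsilon^2$ governs the precision needed to estimate $\theta$ to within order $\varepsilon$ \citep{neykov2023}.

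\begin{proposition}[The saving is at most a square root]\label{prop:sqrt}
If $S_\varepsilon$ is nonempty, then, for a universal $c>0$,
\[
c\,\frac{\sqrt{H(8\varepsilon)}}{\varepsilon^2}\ \le\ N_{1/4}(S_\varepsilon)\ \le\ \frac{2\{H(\varepsilon)+\log2\}}{\varepsilon^2}.
\]
\end{proposition}

A square-root relation between testing and estimation was found by \citet{gerber2024} in particular models, and \citet{jia2025} proved a lower bound of this kind for orthosymmetric convex sets. Proposition~\ref{prop:sqrt} needs only central symmetry. Its proof is Gaussian, and Theorems~\ref{thm:simple} and~\ref{thm:suff} carry the conclusion over to sampled data.

\section{Discussion}

Under bounded likelihood ratios, the difficulty of testing a simple hypothesis is determined by the inner products among the alternatives. Either some prior keeps the second moment small, in which case no test works, or a constant multiple of the sample suffices to learn a score that exposes the alternative.

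Three points follow for the use of learned representations. First, a passed diagnostic should be reported together with the class of failures that it excludes. The second-moment number says which classes a given sample can exclude. Second, the learner inside a diagnostic need not predict accurately. It only has to find a direction that is weakly aligned with what was lost, which can be possible well before the lost signal can be estimated. Third, covariate-only data help by supplying twins, but they cannot substitute for the labeled records that Theorem~\ref{thm:suff} requires.

Several limits should be noted. The constants are large, and the separating tensors may be expensive to compute, so the results concern sample size and not running time. Outside the Gaussian shift model we need bounded density ratios. Theorem~\ref{thm:suff} assumes exact twins; a sampler with expected total variation error $\eta$ per twin can raise each error probability by up to $n\eta$. Without Assumption~\ref{ass:model}(ii), Corollary~\ref{cor:bias} leaves a factor $K$ between the bounds. Finally, a certificate is required to pass only under exact sufficiency. We do not characterize the cost of also passing representations whose bias is small but nonzero, or of estimating that bias.

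\appendix

\section{Proofs}
\label{app:proofs}

We fix a jointly measurable version of the evaluation map $(\ell,o)\mapsto\ell(o)$ on the separable space $L_2(\lambda)$. Under every alternative, the laws of $O$ and $O'$ are dominated by $\lambda$, so the choice of version does not matter. If a series in the construction diverges, its value is set to zero. By \eqref{eq:growth} below, this has probability zero under the alternatives.

\paragraph{Lower bounds in Theorems~\ref{thm:simple} and~\ref{thm:suff}.}
For Theorem~\ref{thm:simple}(a), take $\lambda=Q$, $q=1$, and $b=1$. For Theorem~\ref{thm:suff}, take $b=B$. In the latter case $P$ and $P^\phi$ have the same covariate law, so every law $(q+\theta)\lambda$ has the covariate law of $Q$. Twins are then generated by one known kernel under all these laws, and can be treated as part of the randomization of the test.

Suppose that $nb<N_\alpha(S)$, and choose a prior with $\E_\pi\exp(nb\ip{\theta}{\theta'})\le1/(2\alpha)$. The mixture likelihood ratio is $\Lambda=\E_\pi\prod_{i\le n}\{1+\theta(O_i)/q(O_i)\}$. Since $\int\theta\,d\lambda=0$ and $q\ge1/b$, equation \eqref{eq:series} gives
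\begin{align*}
\E_Q\Lambda^2&=\E_\pi\Big(1+\int\frac{\theta\theta'}{q}\,d\lambda\Big)^n
=\sum_{k=0}^n\binom nk\int\frac{(\E_\pi\theta^{\otimes k})^2}{q^{\otimes k}}\,d\lambda^{\otimes k}\\
&\le\sum_{k\ge0}\frac{(nb)^k}{k!}\|\E_\pi\theta^{\otimes k}\|^2\le\frac1{2\alpha}.
\end{align*}
By the Cauchy--Schwarz inequality, a test of level $\alpha$ under $Q$ has average power at most $(\alpha\,\E_Q\Lambda^2)^{1/2}\le2^{-1/2}<1-\beta$. Hence $n^*\ge N_\alpha(S)/b$. In the Gaussian model, $\E_0\Lambda^2=\E_\pi\exp(n\ip{\theta}{\theta'})$ and the same argument applies. This also settles the case $N_\alpha(S)=\infty$.

\paragraph{Proposition~\ref{prop:sep}.}
Define
\[
\Phi(\theta)=\big((\gamma k)^{-k/2}\theta^{\otimes k}\big)_{k\in\cD}\in\bigoplus_{k\in\cD}\cH^{\otimes k}.
\]
Its squared norm $\sum_k\{\|\theta\|^2/(\gamma k)\}^k$ is finite. We claim that $\|\E_\pi\Phi(\theta)\|>1$ for every prior.

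Suppose not, and write $\rho=\ip{\theta}{\theta'}$. All members of $\cD$ are even, so \eqref{eq:series} gives $\E|\rho|^k\le(\gamma k)^k$ for $k\in\cD$. By monotonicity of $L_p$ norms, $\E|\rho|^j\le(\gamma k_0)^j$ for $j\le k_0$, and $\E|\rho|^j\le(2\gamma j)^j$ for $j>k_0$. We have $2\le k_0\le3L$ and $j!\ge(j/e)^j$. At $t=1/(16\gamma)$, it follows that
\[
\E e^{t\rho}\le e^{k_0/16}+\sum_{j\ge3}(e/8)^j\le e^{3L/16}+0.06\le e^L,
\]
where the last step uses $L\ge\log2$. But $t=17N/16>N$, which contradicts the definition of $N$. This proves the claim.

Let $f^*$ be the point of smallest norm in the closed convex hull of $\Phi(S)$. Then $\|f^*\|\ge1$, and $\ip{f^*}{\Phi(\theta)}\ge\|f^*\|^2$ for all $\theta\in S$. The components $f_k$ of $f^*/\|f^*\|$ have norm at most one and satisfy
\[
\sum_{k\in\cD}(\gamma k)^{-k/2}\ip{f_k}{\theta^{\otimes k}}\ge1\qquad\text{for all }\theta\in S .
\]
Because $\sum_{k\in\cD}2^{-k}<1$, the $k$th term is at least $2^{-k}$ for some $k$. This is the stated inequality.

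\paragraph{Proposition~\ref{prop:learn}.}
Degree $k$ uses $k\lceil v/\sigma_k^2\rceil\le v/(c_0\gamma)+k$ records. Since $k\le4v/\gamma$, this is at most $17(c_0^{-1}+4)vN$. The remaining claim is proved in three steps.

\emph{Step 1: two inequalities for a noisy copy.} Let $U$ be a noisy copy at level $\sigma$. By \eqref{eq:xi}, $U(\ell)$ has mean $\ip{\ell}{\theta}$ and variance at most $2\sigma^2\|\ell\|^2$. Summing over the coordinates of a fixed tensor $T$ gives
\begin{equation}\label{eq:growth}
\E\|T[U]\|^2\le\|T[\theta]\|^2+2\sigma^2\|T\|^2 .
\end{equation}
We also claim that, whenever $\ip{\ell}{\theta}\neq0$,
\begin{equation}\label{eq:negative}
\E|U(\ell)|^{-1/2}\le6\,|\ip{\ell}{\theta}|^{-1/2}.
\end{equation}
Rescale $\ell$ so that $\sigma\|\ell\|=1$, and put $V=U(\ell)$ and $\mu=\ip{\ell}{\theta}$. The variable $V$ has an independent standard normal summand, so its density is at most $0.4$. Hence
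\[
\E|V|^{-3/4}\le1+0.4\int_{-1}^1|x|^{-3/4}\,dx=4.2 .
\]
Its variance is at most $2$, so $\Prob(|V|<|\mu|/2)\le\min(1,8/\mu^2)$. Apply H\"older's inequality on this event, and use $\min(1,x)^{1/3}\le x^{1/4}$:
\[
\E|V|^{-1/2}\le\Big(\frac2{|\mu|}\Big)^{1/2}+4.2^{2/3}\Big(\frac8{\mu^2}\Big)^{1/4}\le6|\mu|^{-1/2}.
\]
This proves \eqref{eq:negative}.

\emph{Step 2: the contractions align with $\theta$.} Take the degree $k$ that Proposition~\ref{prop:sep} provides for $\theta$. Setting $\ell=\theta$ in \eqref{eq:xi} shows that $\|\theta\|^2\le v$. Since $\|f_k\|\le1$, we get $\gamma k/4\le\|\theta\|^2\le v$, so this degree is used in the construction. Drop the index $k$ from $T_{k,j}$ and $U_{k,j}$, and put
\[
s_j=\ip{T_j}{\theta^{\otimes(k-j)}},\qquad j=0,\dots,k .
\]
Thus $s_0\ge(\gamma k/4)^{k/2}$, and $s_k=T_k$ is a scalar.

Let $\ell_j\in\cH$ be obtained by contracting all arguments of $T_{j-1}$ except the first with $\theta$. Then $\ip{\ell_j}{\theta}=s_{j-1}$, and $U_j(\ell_j)=s_j$ almost surely. The vector $\ell_j$ depends only on $U_1,\dots,U_{j-1}$. Applying \eqref{eq:negative} conditionally for $j=1,\dots,k$ shows that every $s_j$, and hence every $T_j$, is almost surely nonzero, and that $\E|s_k|^{-1/2}\le6^ks_0^{-1/2}$. By Markov's inequality, with probability at least $1-\delta$,
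\begin{equation}\label{eq:below}
s_k^2\ \ge\ \delta^4\,6^{-4k}\,(\gamma k/4)^k .
\end{equation}

Next put $a_j=\|T_j[\theta]\|^2/\|T_j\|^2$ for $j<k$, and let $\bar a$ be the average of these $k$ numbers. By \eqref{eq:growth}, the sequence
\[
\|T_j\|^2\Big/\prod_{i<j}(a_i+2\sigma_k^2),\qquad j=0,\dots,k,
\]
is a nonnegative supermartingale with initial value at most one. Markov's inequality and the arithmetic--geometric mean inequality give, with probability at least $1-\delta$,
\begin{equation}\label{eq:above}
s_k^2\ \le\ \delta^{-1}(\bar a+2\sigma_k^2)^k .
\end{equation}
When \eqref{eq:below} and \eqref{eq:above} both hold, take $k$th roots and use $k\ge2$ to obtain
\[
\bar a+2\sigma_k^2\ \ge\ \frac{\delta^{5/2}\gamma k}{4\cdot6^4}=3\sigma_k^2 .
\]
So $\bar a\ge\sigma_k^2$. Keeping only degree $k$ in \eqref{eq:Sigma}, we conclude that with probability at least $1-2\delta$,
\[
\ip{\theta}{\Sigma\theta}\ge\frac{k_0}{k}\,\bar a\ge c_0\gamma k_0\ge c_0\gamma L .
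\]

\emph{Step 3: drawing the score.} Given $\Sigma$, the variable $\ip{\hat\ell}{\theta}$ is centered normal with variance $\ip{\theta}{\Sigma\theta}$. Its square is therefore at least $\delta^2\ip{\theta}{\Sigma\theta}$ with probability at least $1-\delta$. Also $\E(\|\hat\ell\|^2\mid\Sigma)\le2$, so $\|\hat\ell\|^2\le2/\delta$ with probability at least $1-\delta$. On the intersection of all four events, $\hat\ell\neq0$ and
\[
\ip{\hat\ell}{\theta}^2\ge\delta^2c_0\gamma L\ge\frac{c_0\delta^3}{34}\,\frac LN\,\|\hat\ell\|^2 .
\]

\paragraph{Upper bounds in Theorems~\ref{thm:simple}(a) and~\ref{thm:suff}.}
Take $\delta=\beta/6$, condition on $\hat\ell$, and apply \eqref{eq:test} to $n'$ fresh records.

Under the null hypothesis, the pair $(O_i,O_i')$ is exchangeable. In Theorem~\ref{thm:simple}(a), both records are independent draws from $Q$. In Theorem~\ref{thm:suff}, sufficiency makes $W_i$ and $W_i'$ independent and identically distributed given $(\phi(W_i),X_i)$. The $\Delta_i$ are thus independent and symmetric. Given their absolute values, Hoeffding's inequality for random signs bounds the rejection probability by $2\exp\{-\log(2/\alpha)\}=\alpha$.

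Under an alternative, work on the event in Proposition~\ref{prop:learn}. Put $\mu=\ip{\hat\ell}{\theta}$ and $\zeta^2=v\|\hat\ell\|^2$. By \eqref{eq:xi} and the inequalities of Chebyshev and Markov, with probability at least $1-2\delta$,
\[
\Big|\sum_i\Delta_i\Big|\ge n'|\mu|-\zeta\sqrt{n'/\delta},\qquad \sum_i\Delta_i^2\le n'\zeta^2/\delta .
\]
Since $\log(2/\alpha)=L+\log4\le3L$, the test then rejects provided that
\[
n'\mu^2/\zeta^2>(1+\sqrt{6L})^2/\delta .
\]
The left side is at least $c_\delta n'L/(vN)$, and $L\ge\log2$. The condition therefore holds for $n'=\lceil C'vN\rceil$, with $C'$ depending only on $\delta$. The power is at least $1-6\delta=1-\beta$. By \eqref{eq:point}, $vN\ge\log2$, so rounding affects only the constant. The total sample size is at most $C_\beta BN$.

\paragraph{Upper bound in Theorem~\ref{thm:simple}(b).}
By adding independent noise, a Gaussian observation of precision $n$ can be split into finitely many independent observations of $\theta$ whose precisions sum to $n$. Split the data into a training observation of precision $1/(c_0\gamma)=17N/c_0$ and a held-out observation $U^*$ of precision $n'$.

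For each $k\in\cD$, now with no upper limit on $k$, split the training observation into $k$ independent copies of the form $\theta+\sigma_kG$. These satisfy \eqref{eq:growth} and \eqref{eq:negative} by the proof in Step~1. The series \eqref{eq:Sigma} still has trace at most two. Steps~2 and~3 then give the conclusion of Proposition~\ref{prop:learn}, since the bound $\|\theta\|^2\le v$ was used there only to limit the degree.

Reject if $n'U^*(\hat\ell)^2>2\log(2/\alpha)\|\hat\ell\|^2$. The Gaussian tail bound gives level at most $\alpha$. Under an alternative, on the event in Proposition~\ref{prop:learn}, the statistic $\sqrt{n'}\,U^*(\hat\ell)/\|\hat\ell\|$ is conditionally normal with variance one and squared mean at least $c_\delta n'L/N$. Taking $\delta=\beta/6$ and $n'=C'N$, with $C'$ large in terms of $\beta$, gives power at least $1-\beta$.

\paragraph{Corollary~\ref{cor:bias}.}
A certificate tests each $Q\in\cP_0$ against $\cP_1$ with both errors at most $1/4$. Theorem~\ref{thm:simple}(a) therefore gives $n^*\ge\bar N$.

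For the upper bound, suppose that $\bar N<\infty$. All likelihood ratios are at most $1/\kappa$. By Theorem~\ref{thm:simple}(a) and a majority vote over independent repetitions, there is an $n_1\le C\bar N$ with the following property: each $Q\in\cP_0$ has a test against $\cP_1$ that uses $n_1$ records and has errors at most $\alpha/2$ and $\beta$.

Use $n_0$ other records to compute the frequencies of $X$ within each code, choosing any probability vector for an empty code. Project them onto the convex set of probability vectors with all entries at least $\kappa$. This defines a law $\hat Q\in\cP_0$. Apply the test designed for $\hat Q$ to the $n_1$ fresh records. Its power is at least $1-\beta$ on $\cP_1$, whatever the value of $\hat Q$.

Now let the true law be $Q\in\cP_0$. If code $u$ has probability $p_u>0$ and count $n_u$, the expected squared Euclidean error of its estimate given $n_u$ is at most $2/(n_u+1)$. Also $\E(n_u+1)^{-1}\le1/(n_0p_u)$. Hence $\E\chi^2(Q\,\|\,\hat Q)\le2K/(\kappa n_0)$. The Kullback--Leibler divergence is at most $\chi^2$, so Pinsker's inequality gives
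\[
\E\,\mathrm{TV}\big(Q^{\otimes n_1},\hat Q^{\otimes n_1}\big)\le\{Kn_1/(\kappa n_0)\}^{1/2}.
\]
This is at most $\alpha/2$ for $n_0=\lceil4Kn_1/(\kappa\alpha^2)\rceil$, so the level is at most $\alpha$.

\paragraph{Corollary~\ref{cor:sym}.}
By \eqref{eq:series}, the map $\pi\mapsto\E_\pi\exp(t\ip{\theta}{\theta'})$ is convex, and it is invariant under the group. Averaging any prior over the group gives the uniform prior, which is therefore a minimizer. By transitivity, the minimum equals the displayed average. That average is continuous and strictly increasing in $t\ge0$, from one to infinity.

\paragraph{Proposition~\ref{prop:sqrt}.}
Write $N=N_{1/4}(S_\varepsilon)$. For the upper bound, assume that $H(\varepsilon)$ is finite. A largest packing in its definition is an $\varepsilon/2$-net of $\{\theta\in\mathcal C:\|\theta\|\le\varepsilon\}$. Assign each $\theta\in S_\varepsilon$ to a net point within $\varepsilon/2$ of $\varepsilon\theta/\|\theta\|$. Two vectors assigned to the same point have inner product at least $\varepsilon^2/2$. Under any prior, two independent draws are assigned to the same point with probability at least $e^{-H(\varepsilon)}$. Thus $\E_\pi\exp(t\ip{\theta}{\theta'})\ge\exp\{t\varepsilon^2/2-H(\varepsilon)\}$, and the upper bound follows.

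For the lower bound, assume that $N$ is finite. Take a finite set of $e^h$ points of $\mathcal C$ with norms at most $8\varepsilon$ and pairwise distances greater than $4\varepsilon$. It is enough to show that $N\ge c\sqrt h/\varepsilon^2$. If $h<3$, this follows from \eqref{eq:point}, because $S_\varepsilon$ contains a vector of norm $\varepsilon$. So let $h\ge3$. By Theorem~\ref{thm:simple}(b), there is a Gaussian test of $0$ against $S_\varepsilon$ with both errors at most $1/4$, at a precision $n\le CN$.

We use Gaussian localization, as in \citet{elalaoui2022}. Draw $\theta$ uniformly from the finite set, and observe $V_t=t\theta/2+\mathsf B_t$, where $\mathsf B$ is a standard cylindrical Brownian motion. Only the finite-dimensional span of the set carries a signal. Let $m_t$ be the posterior mean of $\theta$ at time $t$, and put $t_*=h/(32\varepsilon^2)$. If $n>t_*$ we are done, so assume that $n\le t_*$.

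The mutual information between $\theta$ and the path up to $t_*$ is at most $(t_*/2)\E\|\theta/2\|^2\le h/4$. By Fano's inequality, every rule based on this path misidentifies $\theta$ with probability at least $1-(h/4+\log2)/h\ge1/2$. In particular, $\Prob(\|\theta-m_t\|\ge2\varepsilon)\ge1/2$ for all $t\le t_*$. On that event, $(\theta-m_t)/2\in S_\varepsilon$, by convexity and symmetry.

The interval $[0,t_*]$ contains $J=\lfloor t_*/n\rfloor\ge t_*/(2n)$ consecutive intervals of length $n$. The martingale $m_t$ has orthogonal increments and norm at most $8\varepsilon$. So one of these intervals, say $[t,t+n]$, satisfies $\E\|m_{t+n}-m_t\|^2\le64\varepsilon^2/J$. Consider the path
\[
\tilde V_u=V_{t+u}-V_t-u\,m_t/2,\qquad 0\le u\le n .
\]
Given $\theta$ and the past, $\tilde V_n/n$ is an observation of $(\theta-m_t)/2$ with precision $n$. The test applied to it rejects with probability at least $3/8$, compared with at most $1/4$ for pure noise. By Pinsker's inequality, the law of $\tilde V$ has Kullback--Leibler divergence at least $1/32$ from that of Brownian motion.

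On the other hand, by the innovations representation, $\tilde V$ is a Brownian motion plus the integral of the bounded adapted drift $(m_{t+u}-m_t)/2$. By Girsanov's theorem, the divergence is at most half the expected integral of the squared drift. Therefore
\[
\frac1{32}\le\frac18\int_0^n\E\|m_{t+u}-m_t\|^2\,du\le\frac{8n\varepsilon^2}{J}\le\frac{512\,n^2\varepsilon^4}{h}.
\]
Hence $CN\ge n\ge\sqrt h/(128\varepsilon^2)$, which completes the proof.

\end{document}
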